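\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}

\title{Minimaxity under the half-Cauchy prior in multilevel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda (2024) proved that the half-Cauchy prior gives a minimax estimator of a $p$-variate normal mean in the exchangeable model, which has one variance component.
We add any number of further components, with arbitrary designs, and show that minimaxity depends on where the half-Cauchy prior is placed.
Suppose it is placed on the total scale, with a uniform prior on the shares of the components.
Then the proper Bayes estimator is minimax for every design once $p$ is at least $50$ times the number of components, and this linear order is necessary.
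The result extends to an arbitrary prior on the covariance structure, and the risk is within $O(\log p)$ of that of the best multiple of the observation.
If instead each component receives its own independent half-Cauchy prior, one grouping factor suffices to destroy minimaxity in every dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study estimation of $\beta$ under the loss $\|\hat\beta-\beta\|^2$ in the multilevel model
\begin{equation}\label{mixed}
y\mid\beta\sim\mathcal{N}_p(\beta,I_p),\quad
\beta\mid\lambda_0,\dots,\lambda_J\sim\mathcal{N}_p\Bigl(0,\ \lambda_0^2I_p+\sum_{j=1}^J\lambda_j^2K_j\Bigr).
\end{equation}
The known matrices $K_j$ are nonnegative definite and are normalized to have largest eigenvalue one.
A batch of random effects with design matrix $Z_j$ corresponds to $K_j\propto Z_jZ_j^\top$.
The batches may be nested or crossed, and need not be balanced.
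An estimator is minimax if its risk never exceeds $p$.

\cite{Gelman} proposed the half-Cauchy prior
\begin{equation}\label{half}
\pi(\lambda)\propto\frac{1}{A^2+\lambda^2},\quad\lambda>0,
\end{equation}
for the scale parameters of such models.
\cite{PS} recommended it as a default for Gaussian hierarchical models, partly on the evidence of its risk when $J=0$.
For $J=0$ and $A=1$, \cite{MM} proved minimaxity for $p\geq7$.
The question is whether this guarantee holds in the structured models for which the prior is recommended.

There are two natural ways to use \eqref{half} when $J\geq1$.
One gives it to each $\lambda_j$ independently.
The other gives it to the total scale $\lambda=(\sum_j\lambda_j^2)^{1/2}$ and puts a separate prior on the shares $\lambda_j^2/\lambda^2$; see \cite{Riebler} and \cite{Fuglstad} for this parameterization.
We treat the second in the more general form
\begin{equation}\label{global}
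\beta\mid\lambda,\rho,K\sim\mathcal{N}_p\bigl(0,\lambda^2\{(1-\rho)I_p+\rho K\}\bigr),\quad
\rho\sim\mathrm{Beta}(a,b),\quad K\sim\Pi.
\end{equation}
Here $\lambda$, $\rho$ and $K$ are independent, $\lambda$ has the density \eqref{half}, and $\Pi$ is any probability distribution on the symmetric matrices with $0\preceq K\preceq I_p$.
Thus $K$ may depend on an unknown range parameter, graph, partition or set of covariates.

\begin{theorem}\label{thm:main}
Let $A\geq1$ and $a\geq1$.
\begin{enumerate}
\item Suppose $b\geq1$ and $p\geq50(a+1)$. Then, for every $\Pi$, the Bayes estimator under \eqref{global} is minimax and admissible. It also satisfies, for all $\beta$,
\begin{equation}\label{oracle}
E\|\hat\beta-\beta\|^2\leq\frac{p\|\beta\|^2}{p+\|\beta\|^2}+91(a+1)\log(ep).
\end{equation}
\item Let $p\geq3$. If $b<1$, or if $b=1$ and $p\leq2a+5$, then the Bayes estimator is not minimax for some $\Pi$.
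\end{enumerate}
\end{theorem}

If the shares in \eqref{mixed} are uniform on the simplex, then \eqref{global} holds with $(a,b)=(J,1)$.
So $p\geq50(J+1)$ suffices for every design.
The counterexample for $b=1$ uses a fixed $K$, so taking $K_1=\dots=K_J=K$ shows that $p\leq2J+5$ does not suffice.
With $\mathrm{Dirichlet}(1,1/J,\dots,1/J)$ shares, $p\geq100$ suffices for all $J$.
The first term in \eqref{oracle} is the risk of the best multiple of $y$.
Hence a wrongly specified structure costs at most a logarithmic term relative to James--Stein shrinkage.

Independent priors behave differently.

\begin{theorem}\label{thm:indep}
In \eqref{mixed}, suppose that at least one $K_j$ is singular.
Let $\lambda_0,\dots,\lambda_J$ be independent half-Cauchy variables with arbitrary scales.
Then the Bayes estimator is not minimax.
The same holds for half-$t$ priors with common degrees of freedom $\nu>0$.
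\end{theorem}

The hypothesis holds whenever the model contains a random intercept for a grouping in which two units share a group.
The excess risk that we exhibit occurs far from the origin, and we do not claim that it is large.
We have not optimized the constant $50$ in Theorem \ref{thm:main}; for $K=I_p$ and $A=1$ the threshold of \cite{MM} is smaller.

The proper Bayes minimax estimators of \cite{Straw}, \cite{Faith}, \cite{FSW}, \cite{Maruyama} and \cite{MM} come from spherical priors, for which the marginal density is a function of one variable.
\cite{BR} and \cite{KS} treated hierarchical priors with a further stage for the prior mean.
The closest precedents for a guarantee that is uniform over the rest of the model are the multiple shrinkage estimators of \cite{George} and a result of \cite{BR} that allows any second-stage prior on the mean.
These rest on superharmonicity of the marginal density, which survives mixing but is impossible for a proper prior \citep{FSW}.
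Recently \cite{BSG} obtained proper Bayes minimax mixtures centered at finitely many points, by inflating the prior according to the distances between the points.
We allow arbitrary mixtures over covariance structures and leave the half-Cauchy prior unchanged.

Section \ref{sec:sure} introduces a class of priors containing \eqref{global} and reduces Stein's unbiased risk estimate to inequalities in the single variable $\lambda^2$.
Section \ref{sec:general} proves minimaxity for this class, which also contains non-Gaussian structures.
Theorems \ref{thm:main} and \ref{thm:indep} are proved in Sections \ref{sec:main} and \ref{sec:indep}.
The lemmas are proved in the appendices, and no step needs a computer.

\section{Bayes estimators and bounds on the unbiased risk estimate}
\label{sec:sure}
Write $\phi(\cdot\,;V)$ for the centered normal density with covariance $V$, put $\phi=\phi(\cdot\,;I_p)$, and let $\nabla^2$ be the Laplacian.
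For a proper prior with marginal density $m$, the Bayes estimator is $\hat\beta=y+\nabla\log m(y)$.
By \cite{Stein}, its risk is the expectation of
\begin{equation}\label{sure}
\begin{split}
\hat R(y)&=p+2D-\|\nabla\log m\|^2\\
&=p+2\nabla^2\log m+\|\nabla\log m\|^2,
\end{split}
\end{equation}
where $D=\nabla^2m/m$.
The required integrability always holds.
Indeed, $m(y)\geq c\exp(-\|y\|^2)$ for some $c>0$, and Jensen's inequality gives
$E[\|y-\beta\|^2\mid y]\leq2\log\{\phi(0)/m(y)\}$.
Hence
\begin{equation}\label{growth}
\log m,\text{ its first and second derivatives, and }\hat R\text{ are }O(1+\|y\|^2).
\end{equation}

Our general prior is
\begin{equation}\label{general}
\beta=\lambda\theta,\quad\theta=\sqrt{1-\rho}\,z+\sqrt{\rho}\,\gamma,
\end{equation}
where $\lambda,\rho,z,\gamma$ are independent and $z\sim\mathcal{N}_p(0,I_p)$.
We assume the following.
\begin{description}
\item[A.1] $\lambda$ has the density \eqref{half} with $A\geq1$, and $\rho\sim\mathrm{Beta}(a,b)$ with $a,b\geq1$.
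\item[A.2] For some $N\geq p$ and $L\geq1$, $\theta$ is distributed as $rU$, where $r\geq0$, $r^2\sim\chi^2_N$, $U$ is independent of $r$, $U$ and $-U$ have the same law, and $\|U\|^2\leq L$.
\end{description}
Put $M=LN$.
Fix $y$, and let $w=\|y\|^2$ and $\Omega=w-p$.
The density $h$ of $t=\lambda^2$ satisfies
\begin{equation}\label{h}
-\frac{th'(t)}{h(t)}=\frac12+\eta(t),\quad 0\leq\eta(t)=\frac{t}{A^2+t}\leq\min(1,t).
\end{equation}
Let $f(t)=E[\phi(y-\sqrt t\,\theta)]$, so that $m(y)=\int_0^\infty fh\,\rd t$.
With $E_t$ denoting expectation given $y$ and $t$, define
\[
\ell(t)=\frac{tf'(t)}{f(t)}=\frac12E_t[\beta^\top(y-\beta)],\quad
\delta(t)=\frac{\nabla_y^2f(t)}{f(t)}=E_t\|y-\beta\|^2-p.
\]
The functions $f$, $\ell f$ and $\delta f$ are bounded in $t$, and $D=E[\delta(t)\mid y]$.
Expanding $y=(y-\beta)+\beta$ gives
\begin{equation}\label{identities}
E_t[y^\top(y-\beta)]=p+\delta+2\ell,\quad E_t\|\beta\|^2=\Omega-\delta-4\ell.
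\end{equation}
Since $th(t)$ vanishes at $0$ and $\infty$, integration by parts and \eqref{h} give
$E[\ell\mid y]=E[\eta\mid y]-1/2\geq-1/2$.
Averaging \eqref{identities} over $t$ therefore yields
\begin{equation}\label{radial}
-y^\top\nabla\log m\geq p-1+D,\quad D\leq\Omega+2.
\end{equation}
For $x\geq0$, combine the first inequality with $\|\nabla\log m+xy\|^2\geq0$ to get
\[
\hat R\leq p+2(1-x)D-2x(p-1)+x^2w.
\]
The choices $x=1$ and $x=p/w$ give
\begin{align}
\hat R&\leq w-p+2,\label{inner}\\
\hat R&\leq p-\frac{p(p-2)-2\Omega D}{w}.\label{outer}
\end{align}
The bound \eqref{inner} settles the region $w\leq2p-2$.
Outside this region we must bound $D$, and for this we use the following inequalities.
They involve the law of $\gamma$ only through $L$ and $N$.

\begin{lemma}\label{lem:ineq}
Under A.1 and A.2, for all $t>0$,
\begin{align}
t\delta(t)&\leq2\ell(t)+2a,\label{heat}\\
\ell(t)&\geq\frac{t(\Omega-Mt)}{2(1+2t+Lt^2)}-a,\label{slope1}\\
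\ell(t)&\geq-Mt/2.\label{slope2}
\end{align}
\end{lemma}
Appendix \ref{app:ineq} contains the proof.

\section{Minimaxity under general structured priors}
\label{sec:general}
\begin{theorem}\label{thm:general}
Assume A.1, A.2 and
\begin{equation}\label{dimension}
p^2\geq50(a+1)M\log(eM/p).
\end{equation}
Then $\hat R(y)\leq p$ for all $y$, and the Bayes estimator under \eqref{general} is minimax and admissible. Further,
\begin{equation}\label{oracle.general}
E\|\hat\beta-\beta\|^2\leq\frac{p\|\beta\|^2}{p+\|\beta\|^2}+91(a+1)\frac Mp\log(eM).
\end{equation}
\end{theorem}
\begin{proof}
Since $M\geq p$ and $a\geq1$, \eqref{dimension} implies $p\geq100$.
For $n=p-2$ we then have $n^2\geq0.96p^2$ and $\log(eM/n)\leq1.03\log(eM/p)$.
As $45\times1.03<50\times0.96$, Lemma \ref{lem:key} below applies with this $n$.

If $w\leq2p-2$, then $\hat R\leq p$ by \eqref{inner}.
Otherwise $\Omega>p-2$, and Lemma \ref{lem:key} and \eqref{outer} give
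\[
\hat R\leq p-\frac{p(p-2)-(p-2)^2}{w}<p.
\]
This proves minimaxity.
The prior is proper and the Bayes risk is finite, so the Bayes estimator is unique almost everywhere and hence admissible.

For \eqref{oracle.general}, take instead $n=\{45(a+1)M\log(eM)\}^{1/2}$.
If $n>p$, the right-hand side of \eqref{oracle.general} exceeds $p$ and there is nothing to prove.
Let $n\leq p$.
Using Lemma \ref{lem:key} for $\Omega\geq n$ and \eqref{radial} for $0\leq\Omega<n$, we have $\Omega D\leq n^2+2n$ whenever $\Omega\geq0$.
Then \eqref{inner} and \eqref{outer} give
\[
\hat R\leq\Psi(w)+6+\frac{2n^2}{p},\quad
\Psi(w)=\begin{cases}w-p,&w\leq p,\\ p-p^2/w,&w>p.\end{cases}
\]
The function $\Psi$ is concave, $E[w]=p+\|\beta\|^2$, and $6\leq(a+1)\log(eM)$.
Jensen's inequality gives \eqref{oracle.general}.
\end{proof}

The proof relied on the next lemma, which is the main estimate of the paper.
It is proved in Appendix \ref{app:key}.

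\begin{lemma}\label{lem:key}
Assume A.1 and A.2. Let $0<n\leq p$ satisfy
\[
n^2\geq45(a+1)M\log(eM/n).
\]
Then $2\Omega D\leq n^2$ whenever $\Omega\geq n$.
\end{lemma}

The structured part $\gamma$ need not be conditionally Gaussian.
Its direction may follow any symmetric law, for example one supported on sparse vectors, piecewise constant sequences or low-rank matrices.

\begin{corollary}
Assume A.1. Let $\gamma=sV$, where $s\geq0$, $s^2\sim\chi^2_p$, and $V$ is independent of $s$ and has any symmetric distribution on the unit ball.
Then the Bayes estimator is minimax and admissible for $p\geq170(a+1)$.
\end{corollary}
\begin{proof}
Let $r^2=\|z\|^2+s^2\sim\chi^2_{2p}$.
Then $U=\theta/r$ is symmetric and independent of $r$, and $\|U\|\leq1$ by the Cauchy--Schwarz inequality.
So A.2 holds with $M=2p$, and $100\log(2e)<170$.
\end{proof}

Theorem \ref{thm:general} also applies to prediction of an independent $\mathcal{N}_p(\beta,\tilde vI_p)$ observation.
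By \cite{GLX}, the Bayesian predictive density is minimax under the Kullback--Leibler loss if the square root of the marginal density is superharmonic for every sampling variance $v\leq1$.
This holds under \eqref{dimension}, because $\hat R-p=4\nabla^2\sqrt m/\sqrt m$ and a sampling variance $v$ amounts to replacing $A$ by $A/\sqrt v\geq1$.

\section{The half-Cauchy prior on the total scale (Proof of Theorem \ref{thm:main})}
\label{sec:main}
[{\bfseries Part 1}]
The prior \eqref{global} is \eqref{general} with $\gamma\mid K\sim\mathcal{N}_p(0,K)$.
Let $\Sigma=(1-\rho)I_p+\rho K$.
Then $\theta$ is distributed as $\Sigma^{1/2}z=rU$, where $r=\|z\|$ and $U=\Sigma^{1/2}z/\|z\|$.
Thus A.2 holds with $N=p$ and $L=1$, and Theorem \ref{thm:general} gives the result.

The same argument covers other normalizations: if $K\preceq LI_p$ with $L\geq1$, then $p\geq50(a+1)L\log(eL)$ suffices for minimaxity.

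\medskip
[{\bfseries Part 2, case $b=1$}]
We use the function $m_\infty$ of Lemma \ref{lem:limit}, stated at the end of this section.
Fix a unit vector $v$ and let $K=I_p-vv^\top$.
Normalize the integrand of $m_\infty(v)$ to a probability distribution for $(t,\rho)$, and put $\xi=1/\{t(1-\rho)\}$.
The density of $(\xi,\rho)$ is proportional to
\[
\xi^{(p-1)/2}e^{-\xi/2}\rho^{a-1}(1-\rho)^{p/2}.
\]
So $\xi\sim\chi^2_{p+1}$ and $\rho\sim\mathrm{Beta}(a,p/2+1)$ independently.
At the point $v$ we obtain $\nabla\log m_\infty=-(p+1)v$ and
\[
\frac{\nabla^2m_\infty}{m_\infty}=E[\xi^2-\xi-(p-1)\xi(1-\rho)]=\frac{(p+1)(p+2)(2a+3)}{p+2a+2}.
\]
Hence the left-hand side of \eqref{necessary} equals
\[
\frac{p+1}{p+2a+2}\{2a(p+3)-(p+2)(p-5)\}.
\]
This is positive for $p\leq2a+5$, so the estimator is not minimax.

\medskip
[{\bfseries Part 2, case $b<1$}]
Put $q=p-1-2b>0$.
For $\epsilon>0$, let $K$ take the values $vv^\top$ and $I_p$ with odds $\epsilon^q:1$.
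Then
\[
(1+\epsilon^q)m_\infty(x)=c_0\|x\|^{-p-1}+\epsilon^qm_1(x),
\]
where $c_0>0$ and $m_1$ is the function $m_\infty$ for $K=vv^\top$.
Let $x=(1+\epsilon x_1)v+\epsilon x_2$ with $x_1\in\mathbb{R}$ and $0\neq x_2\perp v$.
The substitution $t(1-\rho)=\epsilon^2s$ gives
\[
\epsilon^qm_1(x)=\iint_{0<\epsilon^2s<t}\phi(1+\epsilon x_1;t)\,\phi(x_2;sI_{p-1})
\frac{s^{b-1}(1-\epsilon^2s/t)^{a-1}}{\mathrm{B}(a,b)\,t^{b+3/2}}\,\rd s\,\rd t.
\]
As $\epsilon\to0$, dominated convergence shows that this tends to $c_1\|x_2\|^{-q}$ with $c_1>0$, locally uniformly on $\{x_2\neq0\}$.

Suppose that the estimator were minimax for every $\epsilon$.
By \eqref{necessary}, each $\log m_\infty$ would be superharmonic off the line spanned by $v$.
The locally uniform limit $\log(c_0+c_1\|x_2\|^{-q})$ would then be superharmonic on $\{x_2\neq0\}$.
However, as $\|x_2\|\to\infty$ its Laplacian is
\[
\{2q(1-b)c_1/c_0+o(1)\}\|x_2\|^{-q-2},
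\]
which is eventually positive.
This contradiction finishes the proof of Theorem \ref{thm:main}.

\medskip
Both cases used the following necessary condition, proved in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
In \eqref{global}, let $A\geq1$ and let $\Pi$ be supported on finitely many orthogonal projections.
Let $O$ be the set of $x\neq0$ that lie outside the range of each of these projections other than $I_p$.
For $x\in O$, define
\[
m_\infty(x)=E_{\rho,K}\int_0^\infty\phi(x;t\Sigma)\,t^{-3/2}\rd t,\quad\Sigma=(1-\rho)I_p+\rho K.
\]
This function may be differentiated twice under the integral sign.
If the Bayes estimator is minimax, then
\begin{equation}\label{necessary}
2\nabla^2\log m_\infty+\|\nabla\log m_\infty\|^2\leq0\quad\text{on }O.
\end{equation}
\end{lemma}

\section{Independent half-Cauchy priors (Proof of Theorem \ref{thm:indep})}
\label{sec:indep}
The half-Cauchy case is $\nu=1$.
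Assume that $K_1$ is singular.
Let $\cM$ be its range, $d=p-\dim\cM\geq1$, and $P$ the orthogonal projection onto $\cM^\perp$.
A large observation near $\cM$ can be explained by a large $\lambda_0$ alone, or by a large $\lambda_1$ together with a moderately large $\lambda_0$.
We examine the region where these explanations compete.
For $\tau>1$, put $\sigma=\tau^{d/(d+\nu)}$ and
\[
m_\tau(x_1,x_2)=\tau^{p+\nu}m(\tau x_1+\sigma x_2),\quad x_1\in\cM,\ x_2\in\cM^\perp.
\]
By Lemma \ref{lem:two} below, $\log m_\tau$ converges to $Q=\log\{G_0(x_1)+G_1(x_1)F(x_2)\}$.
Let $\nabla_1^2$ and $\nabla_2^2$ be the Laplacians in $x_1$ and $x_2$.

Since $F$ is homogeneous of degree $-d-\nu$, at a minimum point of $F$ on the unit sphere we have
\[
\nabla^2F\geq(d+\nu)(\nu+2)F>0.
\]
By continuity, $\nabla^2F>0$ at some point of $O_2$, and hence on the ray through it.
Fix $x_1\in O_1$ and let $c=G_1(x_1)/G_0(x_1)$. Then
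\[
\nabla_2^2Q=\frac{c\nabla^2F}{1+cF}-\frac{c^2\|\nabla F\|^2}{(1+cF)^2}.
\]
Along the ray, the first term has exact order $\|x_2\|^{-d-\nu-2}$ and the second is $O(\|x_2\|^{-2d-2\nu-2})$.
So $\nabla_2^2Q>0$ on some closed ball $B\subset O_1\times O_2$.

Let $\varphi$ be a smooth probability density supported in the interior of $B$.
Let $\bar R_\tau$ be the average of the risk at $\beta=\tau x_1+\sigma x_2$ with respect to $\varphi(x_1,x_2)$.
By \eqref{sure}, $\hat R-p\geq2\nabla^2\log m$.
With $Z\sim\mathcal{N}_p(0,I_p)$, two integrations by parts give
\[
\frac{\sigma^2}{2}(\bar R_\tau-p)\geq
E\iint\Bigl(\nabla_2^2\varphi+\frac{\sigma^2}{\tau^2}\nabla_1^2\varphi\Bigr)
\log m_\tau\Bigl(x_1+\frac{Z-PZ}{\tau},\,x_2+\frac{PZ}{\sigma}\Bigr)\rd x_1\rd x_2.
\]
Let $\tau\to\infty$.
The event $\|Z\|>\sqrt\sigma$ contributes $o(1)$, by \eqref{growth} and the Gaussian tail bound.
On its complement both shifts tend to zero uniformly, and $\sigma/\tau\to0$.
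By Lemma \ref{lem:two}, the right-hand side tends to
\[
\iint Q\,\nabla_2^2\varphi=\iint\varphi\,\nabla_2^2Q>0.
\]
Hence $\bar R_\tau>p$ for large $\tau$, and the estimator is not minimax.

\medskip
It remains to state the lemma used above. Its proof is in Appendix \ref{app:two}.

\begin{lemma}\label{lem:two}
There exist open dense cones $O_1\subset\cM\setminus\{0\}$ and $O_2\subset\cM^\perp\setminus\{0\}$, positive continuous functions $G_0,G_1$ on $\cM\setminus\{0\}$, and a positive smooth function $F$ on $\cM^\perp\setminus\{0\}$, homogeneous of degree $-d-\nu$, such that
\[
\log m_\tau\to\log\{G_0(x_1)+G_1(x_1)F(x_2)\}\quad\text{in }L^1(B)
\]
as $\tau\to\infty$, for every compact $B\subset O_1\times O_2$.
\end{lemma}

\appendix
\section{Proof of Lemma \ref{lem:ineq}}
\label{app:ineq}
[Inequality \eqref{heat}]
Let $\psi(s,u)=E[\phi(y-\sqrt s\,\gamma;(1+u)I_p)]$.
It satisfies the heat equation $\nabla_y^2\psi=2\partial_u\psi$, and $\partial_u\psi$ is bounded for $u\geq0$.
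Substituting $s=t\rho$, we have
\[
t^af(t)=\frac1{\mathrm{B}(a,b)}\int_0^t\psi(s,t-s)\,s^{a-1}(1-s/t)^{b-1}\rd s.
\]
Since $b\geq1$, both the weight $(1-s/t)^{b-1}$ and the range of integration are nondecreasing in $t$.
Taking right difference quotients therefore gives
\[
\{t^af(t)\}'\geq\frac1{\mathrm{B}(a,b)}\int_0^t\partial_u\psi(s,t-s)\,s^{a-1}(1-s/t)^{b-1}\rd s=\frac{t^a}{2}\nabla_y^2f(t).
\]
Division by $t^{a-1}f(t)/2$ gives \eqref{heat}.

\medskip
[Inequality \eqref{slope1}]
By A.2, given $t$ we may write $\beta=\sqrt s\,U$, where $s=tr^2$ has density proportional to $t^{-N/2}s^{N/2-1}e^{-s/(2t)}$.
Differentiating this density in $t$ gives $2\ell=E_t[r^2]-N$.
By \eqref{identities},
\[
\Omega-\delta-4\ell=E_t\|\beta\|^2\leq LtE_t[r^2]=Mt+2Lt\ell.
\]
Multiply by $t$ and apply \eqref{heat} to obtain
\[
2(1+2t+Lt^2)\ell\geq t(\Omega-Mt)-2a,
\]
which implies \eqref{slope1}.

\medskip
[Inequality \eqref{slope2}]
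By the symmetry of $U$, followed by integration over $r$,
\begin{align*}
\frac{f(t)}{\phi(y)}&=E\bigl[\exp(-tr^2\|U\|^2/2)\cosh(\sqrt t\,r\,y^\top U)\bigr]\\
&=\sum_{i=0}^\infty\frac{E[r^{2i}]}{(2i)!}\,
E\Bigl[(y^\top U)^{2i}\Bigl(\frac{t}{1+t\|U\|^2}\Bigr)^i(1+t\|U\|^2)^{-N/2}\Bigr].
\end{align*}
As $\|U\|^2\leq L$, every term becomes nondecreasing in $t$ when multiplied by $(1+Lt)^{N/2}$.
Hence $\ell\geq-Mt/\{2(1+Lt)\}\geq-Mt/2$.

\section{Proof of Lemma \ref{lem:key}}
\label{app:key}
We integrate \eqref{heat} by parts away from $t=0$, and use \eqref{slope1} and \eqref{slope2} to show that the spike at $t=0$ has little posterior mass.
Put
\[
\omega=\frac\Omega n,\quad\Lambda=\frac Mn,\quad\mu=\frac{n^2}{18M},\quad
u=5\Lambda\omega t,\quad\bar u=\frac52\omega^2.
\]
Then $\omega\geq1$, $\Lambda\geq L\geq1$, $n=18\mu\Lambda$, and the hypothesis reads
\begin{equation}\label{mu}
\mu\geq\frac52(a+1)(1+\log\Lambda).
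\end{equation}
In particular, $\mu\geq2a+3$ and $\Omega\geq n\geq36a$.

\medskip
[Step 1: lower bounds for $\ell$]
We have $1+2t+Lt^2\leq\{1+u/(5\omega)\}^2$.
For $u\leq\bar u$ the numerator in \eqref{slope1} is positive, so
\[
\ell\geq\mu\,\frac{9u(5-u/\omega^2)}{(5+u/\omega)^2}-a.
\]
For $u\leq1$ the fraction is at least $u$.
For $1\leq u\leq\bar u$ it is at least $1$, because $9u(5-u/\omega^2)-(5+u/\omega)^2$ is concave in $u$ and nonnegative at both endpoints.
Together with \eqref{slope2}, this gives
\begin{equation}\label{ell}
\ell\geq\begin{cases}
\max\{\mu u-a,\ -\tfrac95\Lambda\mu u\},&0<u\leq1,\\
\mu-a,&1\leq u\leq\bar u.
\end{cases}
\end{equation}

\medskip
[Step 2: reduction to two integrals]
For $u\leq1$, \eqref{identities} and \eqref{ell} give $\delta\leq\Omega+4a\leq10\Omega/9$, and hence
\[
\frac{2\Omega}{n^2}\,\delta\leq\frac89\bar u.
\]
Let $t_1=1/(5\Lambda\omega)$, which corresponds to $u=1$.
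By \eqref{heat}, integration by parts and \eqref{h},
\begin{align*}
\int_{t_1}^\infty\delta fh\,\rd t
&\leq\int_{t_1}^\infty\Bigl(2f'+\frac{2a}tf\Bigr)h\,\rd t\\
&=-2f(t_1)h(t_1)+\int_{t_1}^\infty\frac{2a+1+2\eta}{t}fh\,\rd t
\leq\int_{t_1}^\infty\frac\mu tfh\,\rd t.
\end{align*}
Since $(2\Omega/n^2)(\mu/t)=2\bar u/(9u)$, we obtain
\[
\frac{2\Omega D}{n^2}\leq E\Bigl[\frac{8\bar u}{9}\mathbf{1}\{u\leq1\}+\frac{2\bar u}{9u}\mathbf{1}\{u>1\}\Bigm|y\Bigr].
\]
The posterior distribution of $u$ is proportional to $g(u)\,\rd u/u$, where $g(u)\propto th(t)f(t)$ is normalized by $g(1)=1$.
By \eqref{h},
\begin{equation}\label{g}
\frac{ug'(u)}{g(u)}=\ell+\frac12-\eta.
\end{equation}
As $2\bar u/(9u)<1$ for $u>\bar u$, the lemma follows once we prove
\begin{equation}\label{goal}
\frac{8\bar u}{9}\int_0^1g(u)\frac{\rd u}u\leq\int_1^{\bar u}\Bigl(1-\frac{2\bar u}{9u}\Bigr)g(u)\frac{\rd u}u.
\end{equation}

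\medskip
[Step 3: the left-hand side of \eqref{goal}]
For $u\leq1$ we have $\eta\leq t\leq u/5$.
By \eqref{ell} and \eqref{g},
\[
\log\frac{g(u)}{\sqrt u}\leq\int_u^1\Bigl\{\min\Bigl(\frac as,\frac{14}5\Lambda\mu\Bigr)-\mu+\frac15\Bigr\}\rd s.
\]
The integrand is nonincreasing, so the right-hand side is convex in $u$.
It vanishes at $u=1$.
At $u=0$ it equals
\begin{align*}
a\log\frac{14e\Lambda\mu}{5a}-\mu+\frac15
&\leq a\log(7\Lambda)-\frac35\mu+\frac15\\
&\leq2a-\frac32(a+1)+\frac15<\frac{a-1}2.
\end{align*}
Here we used $\log(ex)\leq x$ with $x=2\mu/(5a)$, and then \eqref{mu} and $\log7<2$.
Since $a\geq1$, it follows that $g(u)\leq e^{(a-1)/2}\sqrt u$ on $(0,1]$.
The left-hand side of \eqref{goal} is thus at most
\begin{equation}\label{left}
\frac{16}9\,e^{(a-1)/2}\,\bar u.
\end{equation}

\medskip
[Step 4: the right-hand side of \eqref{goal}]
Let $k=3a/2+2\geq7/2$.
By \eqref{mu}, \eqref{ell} and \eqref{g}, the function $g(u)/u^k$ is nondecreasing and at least $1$ on $[1,\bar u]$.
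Put
\[
I=\int_1^{\bar u}\Bigl(1-\frac{2\bar u}{9u}\Bigr)u^{k-1}\rd u,\quad
\zeta=\frac{2k}{9(k-1)}\in\Bigl(\frac29,\frac{14}{45}\Bigr].
\]
Since $\bar u\geq5/2$ and $\bar u^k\geq(5/2)^{7/2}>20$,
\[
kI=(1-\zeta)\bar u^k+\zeta\bar u-1\geq\frac{31}{45}\bar u^k-\frac49\geq\frac23\bar u^k.
\]
The functions $g(u)/u^k$ and $1-2\bar u/(9u)$ are both nondecreasing, so they are nonnegatively correlated under the weight $u^{k-1}$ on $[1,\bar u]$.
As $I>0$, the right-hand side of \eqref{goal} is at least
\begin{equation}\label{right}
I\geq\frac{2}{3k}\Bigl(\frac52\Bigr)^{k-1}\bar u.
\end{equation}

At $a=1$, the coefficient of $\bar u$ in \eqref{right} is $(4/21)(5/2)^{5/2}>1.88>16/9$.
Its logarithmic derivative in $a$ is $(3/2)\{\log(5/2)-1/k\}>1/2$.
Hence \eqref{right} exceeds \eqref{left} for every $a\geq1$, which proves \eqref{goal}.

\section{Proof of Lemma \ref{lem:limit}}
\label{app:limit}
For $s\geq1$, a change of variables gives
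\[
s^{p+1}m(sx)=\frac A\pi\,E_{\rho,K}\int_0^\infty\frac{\phi(x;s^{-2}I_p+t\Sigma)}{\sqrt t\,(A^2s^{-2}+t)}\,\rd t.
\]
Let $\alpha\leq s^{-2}+t$ be the smallest eigenvalue of $s^{-2}I_p+t\Sigma$.
Its eigenspace is the kernel of $K$ if $K\neq I_p$, and is $\mathbb{R}^p$ otherwise.
On a compact subset of $O$, the projection of $x$ onto this eigenspace is bounded away from zero.
There the normal density and its $x$-derivatives of order at most two are bounded by
\[
C\alpha^{-p/2}(1+\alpha^{-2})e^{-c/\alpha}\leq C'\min(1,s^{-2}+t),
\]
for positive constants $c,C,C'$.
Since $A\geq1$, the integrand and these derivatives are dominated by $C't^{-1/2}\min(1,1/t)$.
Hence $s^{p+1}m(sx)\to(A/\pi)m_\infty(x)$ as $s\to\infty$, locally uniformly on $O$, together with two derivatives.

Fix $x\in O$ and let $Z\sim\mathcal{N}_p(0,I_p)$.
By \eqref{sure}, $s^2\{\hat R(sx+Z)-p\}$ converges to the left-hand side of \eqref{necessary} at $x$, uniformly on $\|Z\|\leq\sqrt s$.
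By \eqref{growth}, the complementary event contributes $o(1)$ to its expectation.
Under minimaxity this expectation is nonpositive for every $s$, and \eqref{necessary} follows.

\section{Proof of Lemma \ref{lem:two}}
\label{app:two}
Put $K_0=I_p$, and let $\cM_j$ be the range of $K_j$, of dimension $k_j$.
The marginal $m$ is the density of
\[
Y=Z+\sum_{j=0}^JX_j,\quad X_j=\lambda_jK_j^{1/2}z_j,
\]
where $Z,z_0,\dots,z_J$ are independent standard normal vectors.
The density of $\lambda_j$ is bounded by, and asymptotic at infinity to, a multiple of $\lambda^{-\nu-1}$.
Consequently $\Pr(\|X_j\|>s)\leq Cs^{-\nu}$, and $X_j$ has a density $g_j$ on $\cM_j$ with $g_j(x)\leq C\|x\|^{-k_j-\nu}$.
By dominated convergence,
\[
s^{k_j+\nu}g_j(sx)\to H_j(x)=c_j(x^\top K_j^+x)^{-(k_j+\nu)/2}\quad(s\to\infty),
\]
locally uniformly on $\cM_j\setminus\{0\}$.
Here $c_j>0$ and $K_j^+$ is the Moore--Penrose inverse.
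If $P\cM_j=\cM^\perp$, the same holds for $PX_j$ on $\cM^\perp$, with a limit $\tilde H_j$ that is homogeneous of degree $-d-\nu$.
Define
\[
G_0=\sum_{j:\,\cM_j=\mathbb{R}^p}H_j,\quad
G_1=\sum_{j:\,\cM_j=\cM}H_j,\quad
F=\sum_{i:\,P\cM_i=\cM^\perp}\tilde H_i.
\]
These sums contain the indices $0$, $1$ and $0$, respectively, so they are positive.

Let $O_1$ be $\cM\setminus\{0\}$ with every $\cM_j$ that does not contain $\cM$ removed.
Let $O_2$ be $\cM^\perp$ with every $P\cM_j\neq\cM^\perp$ removed.
In each case we remove finitely many proper subspaces, so these are open dense cones.

Write $Y=\tau x_1+\sigma x_2$.
Since $\tau^{p+\nu}=\tau^{p-d}\sigma^d(\tau\sigma)^\nu$, the function $m_\tau$ is $(\tau\sigma)^\nu$ times the density of $(x_1,x_2)$.
Events of probability $o((\tau\sigma)^{-\nu})$ therefore do not affect its limit in $L^1(B)$, and we discard them.

Let $\epsilon=1/\log\tau$, and work on the event $(x_1,x_2)\in B$ with $\tau$ large.
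First discard $\{\|Z\|>\epsilon\sigma\}$.
Then $\|X_j\|\geq c\tau$ for some $j$, where $c>0$ depends only on $B$ and $J$.
Next discard the events that, in addition, another summand has norm above $\sigma/\epsilon$, or two other summands have norms above $\epsilon\sigma$.
Their probabilities are $O(\epsilon^\nu(\tau\sigma)^{-\nu})$ and $O(\tau^{-\nu}(\epsilon\sigma)^{-2\nu})$.
Now $j$ is unique, and
\[
X_j=\tau x_1+O(\sigma/\epsilon)=\tau\{x_1+o(1)\}.
\]
By the definition of $O_1$, this forces $\cM_j\supset\cM$.
Two disjoint cases remain.

\medskip
[Case 1: every other summand has norm at most $\epsilon\sigma$]
Here $PX_j=\sigma\{x_2+o(1)\}$.
By the definition of $O_2$ we have $P\cM_j=\cM^\perp$, and so $\cM_j=\mathbb{R}^p$.
Condition on the other summands.
Their sum is $o(\tau)$, and they satisfy the stated bounds with probability tending to one.
Hence the contribution of this $j$ to $m_\tau$ tends to $H_j(x_1)$ uniformly on $B$.
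The total contribution of Case 1 tends uniformly to $G_0$.

\medskip
[Case 2: exactly one other summand $X_i$ has norm in $(\epsilon\sigma,\sigma/\epsilon]$]
Suppose first that $\cM_j\neq\cM$.
Then $X_j$ has norm of order $\tau$ and lies within $O(\sigma/\epsilon)$ of the proper subspace $\cM$ of $\cM_j$.
By the bound on $g_j$, the probability of this case is
\[
O\Bigl(\tau^{-\nu}\,\frac{\sigma}{\epsilon\tau}\,(\epsilon\sigma)^{-\nu}\Bigr)=o\bigl((\tau\sigma)^{-\nu}\bigr),
\]
because $\sigma/\tau$ is a negative power of $\tau$.

We may thus assume $\cM_j=\cM$.
Then $PX_i=\sigma\{x_2+o(1)\}$, which forces $P\cM_i=\cM^\perp$.
Given all summands except $X_j$, the coordinate $x_2$ is determined, and $x_1$ has density $\tau^{-\nu}\{H_j(x_1)+o(1)\}$ uniformly on $B$.
In computing the density of $x_2$, the restriction $\|X_i\|>\epsilon\sigma$ is automatic on $B$, and the restriction $\|X_i\|\leq\sigma/\epsilon$ removes probability $o(\sigma^{-\nu})$.
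Conditioning on the summands other than $X_i$ and $X_j$ then shows that this density is $\sigma^{-\nu}\{\tilde H_i(x_2)+o(1)\}$, with the error measured in $L^1$.
Summing over $i$ and $j$, the contribution of Case 2 tends to $G_1F$ in $L^1(B)$.

\medskip
We have shown that $m_\tau\to G_0+G_1F$ in $L^1(B)$.
Case 1 also gives $m_\tau\geq\min_BG_0/2>0$ on $B$ for large $\tau$.
The logarithm is Lipschitz on that range, so the logarithms converge in $L^1(B)$ as well.

\end{document}
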